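# Jump of the Generalization Bias of Gaussian Mixture Models at Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

Akaho and Kappen (2000) state that the neural information criterion of a gaussian mixture model has slope −∞ just below the first symmetry breaking point. This statement cannot be proved at full strength, because it is false. We give a short proof of a corrected statement, based on one exact formula that holds for any even number of components. The criterion jumps upward at the breaking point, and its slope after the jump is finite whenever the target has a finite sixth moment. The slope can be positive. It is negative if the standardized fourth moment is less than 9/4, so the nonmonotonicity they reported does hold in that range.

## 1 Introduction

The generalization bias of a fitted model is the gap between its performance on training samples and on new samples. For large samples, its mean is governed by the neural information criterion (NIC) (Takeuchi, 1976; Murata, Yoshizawa, & Amari, 1994), which is often read as an effective number of parameters.

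Gaussian mixtures with a fixed inverse temperature $\beta$ offer a test of this reading, because their centers coincide for small $\beta$ and separate at a critical value $\beta_c$ (Rose, Gurewitz, & Fox, 1990). Akaho and Kappen (2000) consider an even number of components and a symmetric target on the line with nonzero fourth cumulant. Their main result, their proposition 3, is that

$$\lim_{\beta\downarrow\beta_c}\frac{d}{d\beta}h_{\rm NIC}(\beta)=-\infty, \tag{1.1}$$

except for two-point targets, where the slope is $-4$ at unit variance.

We show that equation 1.1 fails, even for the two-gaussian target of their simulations, and we prove the formula that replaces it. We know of no earlier correction or alternative proof. The original outline uses a third-order expansion of the likelihood equations, a reduction to two components that is stated without proof, and a further expansion of a ratio of matrix entries. Our proof needs none of these steps. The two matrices in the NIC differ by a multiple of the identity, and the split solution has an explicit parameterization. What remains is to differentiate a function of one variable.

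Sections 2 and 3 describe the model and its split solution. Section 4 gives the corrected result and locates the error in the original argument. Section 5 gives counterexamples in which the split solution is the global maximum of the likelihood. Complete proofs are in the appendixes.

## 2 Radial Basis Boltzmann Machines

The one-dimensional radial basis Boltzmann machine with centers $W=(w_1,\dots,w_h)$ has density

$$p(x\mid W;\beta)=\frac1h\sum_{i=1}^h\phi(x-w_i),\qquad \phi(x)=\frac{e^{-x^2/2T}}{\sqrt{2\pi T}},\qquad T\equiv\frac1{2\beta}. \tag{2.1}$$

We write $\langle\cdot\rangle$ for the average over a target distribution $q$. A maximum likelihood (ML) solution is a global maximizer of $R(W)=\langle\log p(x\mid W;\beta)\rangle$.

## 3 The First Symmetry Breaking Point

We work in the setting of Akaho and Kappen.

**Assumption.** *The target $q$ is symmetric, with positive variance $\sigma^2$ and finite fourth moment. The number $h$ is even.*

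Standardizing $x$ replaces $\beta$ by $\sigma^2\beta$ and leaves the NIC unchanged. We therefore take $\langle x\rangle=0$ and $\sigma^2=1$. For a general variance, all slopes below are to be multiplied by $\sigma^2$. Put

$$s_4=\langle x^4\rangle,\qquad s_6=\langle x^6\rangle\le\infty,\qquad \kappa_4=s_4-3.$$

The collapsed solution $W=0$ loses stability at $\beta_c=1/2$, that is, at $T=1$ (Rose et al., 1990; see Serov, Balanov, & Bendory, 2026, for a recent treatment). This is the first symmetry breaking point (SBP). "Below" the SBP refers to temperature and means $\beta>\beta_c$.

Fix a vector $\varepsilon$ with $h/2$ entries equal to $1$ and $h/2$ entries equal to $-1$. A *two-way solution* is a stationary point of $R$ of the form $W=w\varepsilon$ with $w>0$. This is the solution at which Akaho and Kappen evaluate the NIC.

**Proposition 1.** *There is no two-way solution for $\beta\le\beta_c$, and there is exactly one for each $\beta>\beta_c$. These solutions are parameterized by $u>0$ through*

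$$T=\langle x^2g(ux^2)\rangle,\qquad w^2=uT^2,\qquad\text{where } g(y)=\frac{\tanh\sqrt y}{\sqrt y}. \tag{3.1}$$

*The limit $\beta\downarrow\beta_c$ corresponds to $u\downarrow0$.*

The proof is in appendix A. Equation 3.1 is the familiar fixed-point equation of the EM algorithm for two gaussians (e.g., Daskalakis, Tzamos, & Zampetakis, 2016), solved for the temperature.

## 4 Generalization Bias

### 4.1 Neural Information Criterion.

With $\partial_i=\partial/\partial w_i$, let

$$H_{ij}=-\langle\partial_i\partial_j\log p\rangle,\qquad D_{ij}=\langle\partial_i\log p\;\partial_j\log p\rangle.$$

The NIC of a solution is $h_{\rm NIC}={\rm Tr}[H^{-1}D]$. This trace has a closed form at every point $w\varepsilon$, stationary or not.

**Proposition 2.** *For $w\ge0$, put $t=\tanh(wx/T)$ and*

$$A=T-w^2\langle1-t^2\rangle,\qquad B=T-\langle x^2(1-t^2)\rangle,\qquad E=1-T+w^2-2w\langle xt\rangle.$$

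*At $W=w\varepsilon$, the eigenvalues of $hT^2H$ are $A$, $B$, and $h-2$ copies of $-E$. If $H$ is invertible, then*

$${\rm Tr}[H^{-1}D]=2+\frac EA+\frac EB. \tag{4.1}$$

The proof, in appendix B, computes $D-H$. This difference is the basis of the information matrix test (White, 1982), which Amengual, Fiorentini, and Sentana (2024) work out for gaussian mixtures. For $h=2$, its scalar form can already be seen in equations C.2 and C.3 of Akaho and Kappen.

### 4.2 Above the First SBP.

At $w=0$ we have $A=T$ and $B=-E=T-1$. For $\beta<\beta_c$, the collapsed solution is therefore a strict local maximum, and equation 4.1 gives $h_{\rm NIC}=2\beta$, as Akaho and Kappen found. In particular, $h_{\rm NIC}\to1$ as $\beta\uparrow\beta_c$.

### 4.3 Below the First SBP.

The following is our main result.

**Proposition 3.** *Suppose that $\kappa_4\ne0$ or $h=2$. For $\beta>\beta_c$ close to $\beta_c$, the matrix $H$ is invertible at the two-way solution. This solution is a strict local maximum if $\kappa_4<0$ or $h=2$, and a saddle point otherwise. Its NIC has the following properties.*

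1. *The limiting value is*
$$\lim_{\beta\downarrow\beta_c}h_{\rm NIC}(\beta)=1+\frac32\left(1-\frac1{s_4}\right). \tag{4.2}$$

2. *If $s_6<\infty$, the limiting slope is*
$$\lim_{\beta\downarrow\beta_c}\frac{d}{d\beta}h_{\rm NIC}(\beta)=2-\frac{6s_6(6-s_4)}{5s_4^3}. \tag{4.3}$$

3. *If $s_6=\infty$ and $s_4<6$, the limiting slope is $-\infty$.*

The proof is in appendix C. For the two-point target, $s_4=s_6=1$, so there is no jump and we recover the slope $-4$. Every other target has $s_4>1$, and the NIC jumps upward.

The Cauchy–Schwarz inequality gives $s_6\ge s_4^2$. For $s_4<6$, the limiting slope is therefore at most $(16s_4-36)/(5s_4)$. Hence, *if $s_4<9/4$, the NIC is strictly decreasing on an interval immediately to the right of $\beta_c$.*

### 4.4 Origin of the Divergence.

Akaho and Kappen fix $\beta>\beta_c$, expand the trace about $w=0$, and then substitute the two-way solution. By equation B.1, the trace contains the term

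$$1+\frac EB=\frac{\langle(xt-w)^2\rangle}{B}=-\frac{\langle(x^2-T)^2\rangle}{T^2(1-T)}\,w^2+o(w^2)\qquad(w\to0).$$

If $s_4\ne1$, the coefficient of $w^2$ tends to $-\infty$ as $T\uparrow1$. This is the divergence they found.

However, $B=T-1$ is negative at $w=0$, while $B$ is positive at the two-way solution (see equation C.1). So $B$ vanishes at some intermediate $w$. The numerator is positive there, since otherwise that point would be a second two-way solution. A pole thus lies between $w=0$ and the solution, and the expansion cannot be evaluated at the solution.

## 5 Examples

To refute equation 1.1 for the ML solution itself, we need targets for which the two-way solution is a global maximum. We use the following separation property from the theory of strictly subgaussian distributions (Bobkov, Chistyakov, & Götze, 2023):

$$\sup_{z^2\ge\delta}\ \frac2{z^2}\log\langle e^{zx}\rangle<1\qquad\text{for every }\delta>0. \tag{5.1}$$

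**Proposition 4.** *Suppose either that $h=2$, or that $\kappa_4<0$ and condition 5.1 holds. For $\beta$ close to $\beta_c$, the ML solution is unique up to relabeling. It is $W=0$ if $\beta<\beta_c$ and the two-way solution if $\beta>\beta_c$.*

The proof is in appendix D. For $h=2$, equation 1.1 therefore fails for every target with $s_6<\infty$. The next two examples apply to every even $h$.

### 5.1 A Case of Negative Slope.

The first simulation of Akaho and Kappen uses the equal mixture of two gaussians with means $\pm\sqrt{0.96}$ and variance $0.04$. Here

$$\langle e^{zx}\rangle=e^{0.02z^2}\cosh(\sqrt{0.96}\,z).$$

The function in condition 5.1 is continuous and less than 1 for $z\ne0$, and it tends to $0.04$ at infinity, so the condition holds. The moments are $s_4=1.1568$ and $s_6=1.507776$. The NIC of the ML solution jumps from $1$ to about $1.203$ and then falls, with initial slope about $-3.66$.

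### 5.2 A Case of Positive Slope.

For $1\le k<3$, let $q$ put mass $1/(2k)$ at each of $\pm\sqrt k$ and the remaining mass at $0$. For $n\ge2$,

$$\langle x^{2n}\rangle=k^{n-1}<1\cdot3\cdots(2n-1),$$

so $\langle e^{zx}\rangle<e^{z^2/2}$ for $z\neq0$. Since $x$ is bounded, condition 5.1 follows. We have $s_4=k$ and $s_6=k^2$, so the limiting slope is $(16k-36)/(5k)$. The constant $9/4$ in section 4.3 is therefore the best possible.

For $k=5/2$, the NIC of the ML solution rises to $1$, jumps to $19/10$, and continues to rise with initial slope $8/25$. This target satisfies all the hypotheses of equation 1.1, yet its NIC increases through the SBP.

## 6 Conclusion

The identity ${\rm Tr}[H^{-1}D]=2+E/A+E/B$ describes the NIC on both sides of the first SBP. It confirms the slope $-4$ for two-point targets and proves nonmonotonicity for $s_4<9/4$. For all targets other than two-point ones, the NIC is larger just after the two-way split than just before it. When $s_4<6$, equation 1.1 holds along the two-way solution if and only if the sixth moment is infinite.

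We have not determined the slope when $s_6=\infty$ and $s_4\ge6$. Nor have we identified the global maximum outside the cases of proposition 4. For $h\ge4$ and $\kappa_4>0$, it is not the two-way solution. Finally, our results concern the NIC, which is a large-sample limit at fixed $\beta$. They do not assert a jump in the bias at a finite sample size.

## Appendix A: Proof of Proposition 1

The first two derivatives of $\log p$ in $W$ are $O(1+x^2)$, locally uniformly in $W$, so $R$ may be differentiated twice under the average. At $W=w\varepsilon$, component $i$ has posterior probability $(1+\varepsilon_it)/h$, where $t=\tanh(wx/T)$. Hence

$$\partial_i\log p=\frac{(1+\varepsilon_it)(x-\varepsilon_iw)}{hT}=\frac{(x-wt)+\varepsilon_i(xt-w)}{hT}. \tag{A.1}$$

Since $x-wt$ is odd in $x$, the point is stationary if and only if $\langle xt\rangle=w$. For $w>0$, the substitution $u=(w/T)^2$ turns this condition into equation 3.1.

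The partial fraction expansion of $\tanh$ reads

$$g(y)=\sum_{n\ge0}\frac{2}{y+\pi^2(n+1/2)^2}.$$

So $g$, $-g'$, and $g''$ are positive and decreasing on $[0,\infty)$, and $yg'$ and $y^2g''$ are bounded. Regarding $T$ as the function of $u>0$ given by equation 3.1, we may therefore differentiate under the average:

$$N\equiv-T'=-\langle x^4g'(ux^2)\rangle>0,\qquad N'=-\langle x^6g''(ux^2)\rangle. \tag{A.2}$$

Since $g(0)=1$ and $g(\infty)=0$, the function $T(u)$ decreases strictly from $1$ to $0$. It takes each value in $(0,1)$ exactly once. ∎

## Appendix B: Proof of Proposition 2

Expanding the squares gives

$$\langle(x-wt)^2\rangle=A+E,\qquad\langle(xt-w)^2\rangle=B+E. \tag{B.1}$$

The product $(x-wt)(xt-w)$ is odd and has average zero. Let $P$ and $Q$ be the orthogonal projections onto the perpendicular vectors $(1,\dots,1)$ and $\varepsilon$. Equation A.1 then gives

$$hT^2D=(A+E)P+(B+E)Q.$$

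Each term of $p$ depends on only one center, so

$$D_{ij}-H_{ij}=\left\langle\frac{\partial_i\partial_jp}{p}\right\rangle=\frac{\delta_{ij}}{hT^2}\Big\langle(1+\varepsilon_it)\big[(x-\varepsilon_iw)^2-T\big]\Big\rangle=\frac{E\,\delta_{ij}}{hT^2}.$$

In a common eigenbasis, we thus have

$$hT^2D={\rm diag}(A+E,B+E,0,\dots,0),\qquad hT^2H={\rm diag}(A,B,-E,\dots,-E).$$

Equation 4.1 follows. ∎

## Appendix C: Proof of Proposition 3

All quantities are evaluated along the curve 3.1. Primes on them denote $d/du$, and limits are taken as $u\downarrow0$. Since $g(y)=1-y/3+2y^2/15-\cdots$, monotone convergence in equation A.2 gives

$$N\to\frac{s_4}3,\qquad N'\to-\frac{4s_6}{15},$$

also when $s_6=\infty$. Put $M=(1-T)/u$. This is the mean of $N$ over $(0,u)$, so $M\to s_4/3$.

**The jump.** We have $\langle xt\rangle=w=\sqrt u\,T$ with $t=\tanh(\sqrt u\,x)$. Differentiating in $\sqrt u$ gives $\langle x^2(1-t^2)\rangle=T-2uN$. Hence

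$$A=T-uT^2\langle1-t^2\rangle,\qquad B=2uN,\qquad E=1-T-uT^2=u(M-T^2). \tag{C.1}$$

Thus $A\to1$, $B>0$, and $E/u\to\kappa_4/3$. The claims about invertibility and stability now follow from the eigenvalues in proposition 2. The factor $u$ cancels in the ratio

$$F\equiv\frac EB=\frac{M-T^2}{2N}\to\frac{s_4-3}{2s_4}.$$

Since $h_{\rm NIC}=2+E/A+F$ and $E\to0$, this proves equation 4.2.

**The slope.** The derivative $A'$ stays bounded, because $|\partial(t^2)/\partial u|\le x^2$. Also, $E'=N-T^2+2uTN\to s_4/3-1$. Therefore

$$(E/A)'\to\frac{s_4}{3}-1,\qquad F'=T+\frac{M'-2FN'}{2N}.$$

Adding these and dividing by $\beta'=N/(2T^2)\to s_4/6$, we get

$$\frac{dh_{\rm NIC}}{d\beta}=2+o(1)+\frac{T^2}{N^2}\,(M'-2FN'). \tag{C.2}$$

Integration by parts gives

$$M'=\frac{N-M}{u}=\frac1{u^2}\int_0^u vN'(v)\,dv,$$

so $2M'$ is a weighted mean of $N'$ over $(0,u)$. Note also that $\tfrac12-2F\to(6-s_4)/(2s_4)$.

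If $s_6<\infty$, then $2M'$ and $N'$ have the same finite limit, and equation C.2 tends to

$$2-\frac9{s_4^2}\cdot\frac{6-s_4}{2s_4}\cdot\frac{4s_6}{15}.$$

This is equation 4.3.

Now let $s_6=\infty$ and $s_4<6$. By equation A.2, $N'$ is increasing, so $2M'\le N'$. Then $M'-2FN'\le(\tfrac12-2F)N'\to-\infty$. ∎

## Appendix D: Proof of Proposition 4

**The case $h=2$.** Let $T\ge0.9$ and write the centers as $m\pm w$ with $w\ge0$. Put $\rho=\sqrt{1+m^2}$ and $z=w\rho/T$. The function $\log\cosh\sqrt y$ is concave, since its derivative is $g(y)/2$. Dropping a constant from $R$ and applying Jensen's inequality, we have

$$R=-\frac{\rho^2+w^2}{2T}+\left\langle\log\cosh\frac{w(x-m)}T\right\rangle\le-\frac{\rho^2+w^2}{2T}+\log\cosh z.$$

At $m=w=0$, the value of $R$ is $-1/(2T)\ge-5/9$. Every point with $w^2\ge T$ gives a smaller value:

- If $z<1$, then $\log\cosh z<1/2\le w^2/(2T)$, so $R<-1/(2T)$.
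- If $z\ge1$, then $R\le\log\cosh z-z\le\log\cosh1-1<-5/9$.

For $w^2<T$, the function $R$ is even in $m$ and satisfies $\partial_m^2R\le(w^2-T)/T^2<0$, so it is largest only at $m=0$. The maximum is therefore attained, and every maximizer has the form $w\varepsilon$ up to relabeling. For $\beta>\beta_c$, the point $W=0$ is excluded because $B<0$ there. Proposition 1 now identifies the maximizer.

**The case $\kappa_4<0$ with condition 5.1.** We use the gradient argument of Lindsay (1983). Let $p^*$ be the density of the proposed solution $w\varepsilon$, and let $u=(w/T)^2$. For any $W$, put $y_i=(w_i/T)^2$. The inequality $\log\xi\le\xi-1$ and the symmetry of $q$ give

$$R(W)-R(w\varepsilon)\le\left\langle\frac p{p^*}\right\rangle-1=\frac1h\sum_i\big(e^{f(y_i)}-1\big), \tag{D.1}$$

where

$$f(y)=\log\left\langle\frac{\cosh(\sqrt y\,x)}{\cosh(\sqrt u\,x)}\right\rangle-\frac T2(y-u).$$

Clearly $f(u)=0$. We claim that $f(y)<0$ for all other $y\ge0$. For $\beta<\beta_c$, we have $u=0$ and $T>1$, and the claim follows from condition 5.1.

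For $\beta>\beta_c$, equation 3.1 says that $f'(u)=0$. All exponential moments of $q$ are finite, so $f''(y)$ is jointly continuous in $y,u\ge0$. Its value at $y=u=0$ is $\kappa_4/12<0$. Hence there is a $\delta>0$ such that $f$ is strictly concave on $[0,\delta]$ whenever $u<\delta$. This proves the claim on $[0,\delta]$. For $y\ge\delta$, let $c<1$ be the supremum in condition 5.1. Since $T\to1$, for all sufficiently small $u$ we have

$$2f(y)\le(c-T)y+Tu\le(c-T)\delta+u<0.$$

By the claim and equation D.1, $w\varepsilon$ is a global maximizer. Any maximizer must have $w_i=\pm w$ for all $i$, and $p=p^*$ almost surely under $q$. If $w>0$ and $\eta$ is the mean of the signs of the $w_i$, then $p/p^*=1+\eta t$. This forces $\eta=0$, so the maximizer is a relabeling of $w\varepsilon$. ∎
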